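# On Sparse Variational Methods and the Necessity of Deterministic Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthews et al. (2016) proved that variational inference in an augmented model minimizes a Kullback–Leibler divergence between stochastic processes whenever the inducing variables are a deterministic function of the process. We turn this sufficient condition into an exact characterization and then into a two-sided estimate, for arbitrary priors and augmentations on Polish spaces. For a single likelihood, the augmented optimum minimizes the process divergence if and only if the conditional mean of the log likelihood, given the inducing variables, is determined by the process. Our main theorem assigns to every augmentation one deterministic augmentation, chosen before any data are seen. At every variational distribution, the distance between the two augmentations is within universal constant factors of a local Hellinger form of the gap between the two objectives. We close with noisy interdomain variables and Cox processes.

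## 1 Introduction

The sparse approximation of Titsias (2009) adds inducing variables to a Gaussian process model and performs variational inference in the enlarged model. Matthews et al. (2016) asked when this amounts to inference about the original process. They showed that leaving the marginal prior unchanged does not suffice, and that deterministic augmentation does. This leaves open what else might suffice, and what can be said when the two objectives are only close.

We begin with notation. The latent function $f$ and the inducing variables $u$ take values in Polish spaces $\Omega_X$ and $\Omega_I$. An *augmentation* is a joint prior $P$ for $(f,u)$, with marginals $\mu$ and $P_I$. Expectations $\mathbb E$ and $L^2$ norms $\|\cdot\|$ refer to $P$ unless marked otherwise, and identities between random variables hold almost surely. For a function $g$ of $f$ put
$$Tg=\mathbb E[g(f)\mid u].$$
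A log likelihood $\ell(f)$ is *admissible* if $\mathbb E|\ell|<\infty$ and $L=\mathbb Ee^\ell<\infty$. Its posterior is $\hat P=e^\ell P/L$.

A variational distribution $q=rP_I$ is combined with the prior conditional of $f$ given $u$ to give $Q=r(u)P$. The process marginal is $Q_X=\bar r\mu$, where $\bar r=\mathbb E[r\mid f]$. The augmented objective and the process objective are
$$J_\ell(q)=\mathrm{KL}[Q\,\|\,\hat P],\qquad D_\ell(q)=\mathrm{KL}[Q_X\,\|\,\hat P_X].$$
The chain rule, conditioning on $f$, gives
$$J_\ell(q)=D_\ell(q)+G(q),\qquad G(q)=\mathrm{KL}[rP\,\|\,\bar rP].\tag{1}$$
We call $G$ the *gap*. The theorem of Matthews et al. says that $G\equiv0$ when $u=h(f)$ for a measurable $h$.

We can also condition on $u$. The conditional divergence is then $\log Te^\ell-T\ell$, and $\hat P_I$ has density $Te^\ell/L$. This gives the familiar collapsed form (Titsias, 2009; Hensman et al., 2015):
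$$J_\ell(q)=\mathrm{KL}[q\,\|\,q_\ell]+\log\frac LZ,\qquad q_\ell=\frac{e^{T\ell}}{Z}P_I,\quad Z=\mathbb Ee^{T\ell}.\tag{2}$$
Augmented inference therefore returns $q_\ell$.

Two different objectives can share a minimizer, so (1) alone does not show that $q_\ell$ is ever the wrong answer. Theorem 1 shows that it is wrong exactly when its gap is positive. Theorem 3, our main result, shows that small gaps force the augmentation to be nearly deterministic, with the optimal linear rate. One deterministic augmentation serves for all $q$, and hence for all data sets.

As for earlier work, Wild and Wynne (2022) reformulate the framework for deterministic linear features on Banach spaces. Burt et al. (2020) and Xun (2026) bound the optimal divergence in Gaussian regression, which is a separate question from the agreement of the objectives. The gap is known from auxiliary variational methods (Agakov and Barber, 2004). That it vanishes exactly when $r=\bar r$ is an instance of the sufficiency theorem of Kullback and Leibler (1951).

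The closest technical work concerns almost idempotent Markov operators. Kun (2016) characterizes the sequences of finite bounded-degree graphs that split asymptotically into expanders. From him we take two devices: thresholding a smoothed indicator, and discarding a maximal exceptional set. Related results for finite weighted walks and for quantum channels appear in arXiv:2612.47621 and arXiv:2612.50159, the first of which also averages over random signs. Kitaev (2024) obtains a factorization with linear error in finite dimensions, under a hypothesis in the completely bounded norm. To our knowledge, none of these gives one approximating $\sigma$-algebra with a linear local error bound under every change of measure. Our stable sets are modelled on almost minimizers of perimeter (Maggi, 2012). We also use the $L^1$ total variation problem of Chan and Esedoglu (2005) and the truncation method of Maz'ya (1985).

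Section 2 treats the exact case, which needs little machinery. Section 3 states the main theorem and Section 4 constructs the deterministic augmentation. Section 5 gives examples.

## 2 Exact case

### 2.1 The two optima agree only when the gap vanishes

**Theorem 1.** *For any augmentation and any one admissible $\ell$, the following are equivalent.*

*(a) $T\ell$ is almost surely equal to a function of $f$.*

*(b) $G(q_\ell)=0$.*

*(c) $q_\ell$ minimizes $D_\ell$ over all $q\ll P_I$.*

*(d) $\inf D_\ell=\min J_\ell$.*

*Proof.* The gap vanishes exactly when $r=\bar r$, so (a) and (b) are equivalent.

Assume (a), and let $q$ have a bounded density $r$. Then
$$\mathbb E[\bar r\ell]=\mathbb E[r\ell]=\mathbb E[rT\ell]=\mathbb E[\bar rT\ell],$$
and so
$$D_\ell(q)=\mathrm{KL}[\bar rP\,\|\,e^{T\ell}P/Z]+\log(L/Z)\ge\min J_\ell.$$
For unbounded $r$ with $D_\ell(q)<\infty$, apply this to the normalization of $r\wedge n$. The functions $x_n=Le^{-\ell}\mathbb E[r\wedge n\mid f]$ increase to $x=dQ_X/d\hat P_X$, and $|x_n\log x_n|\le 1+(x\log x)_+$. Dominated convergence extends the inequality to $q$. Since $D_\ell\le J_\ell$, we obtain (d).

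If (d) holds then $D_\ell(q_\ell)\le J_\ell(q_\ell)=\inf D_\ell$, which is (c).

Finally assume (c), and let $r>0$ and $Q$ correspond to $q_\ell$. Put $\sigma=\log(L\bar re^{-\ell})$. This is $Q$-integrable because $D_\ell(q_\ell)\le\log(L/Z)$. Take a bounded function $w$ of $u$ with $\mathbb E_Qw=0$, and put $\bar w=\mathbb E_Q[w\mid f]$. For small $|t|$,
$$D_\ell\big((1+tw)q_\ell\big)=\mathbb E_Q\big[(1+t\bar w)\{\sigma+\log(1+t\bar w)\}\big].$$
The derivative at zero is $\mathbb E_Q[\bar w\sigma]=\mathbb E_Q[w\sigma]$, and it must vanish. Hence $\mathbb E_Q[\sigma\mid u]$ is the constant $D_\ell(q_\ell)$.

The measures $P$ and $Q$ are equivalent and have the same conditional law given $u$. Under that law,
$$\log(r/\bar r)=\log(L/Z)+T\ell-\ell-\sigma$$
has mean $J_\ell(q_\ell)-D_\ell(q_\ell)=G(q_\ell)$. Jensen's inequality gives $e^{G(q_\ell)}\le\mathbb E[r/\bar r]=1$, which is (b). ∎

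### 2.2 A different variational family does not help

One might still hope that augmented inference minimizes the process divergence over some other fixed family of measures on $\Omega_X$. Such a family would have to contain the output for every likelihood, and the next result rules this out.

**Proposition 2.** *Let $|\ell|\le b$ and $\Gamma=G(q_\ell)>0$. There are $0\le\alpha<\beta\le1$ with*
$$D_{\alpha\ell}(q_{\alpha\ell})-D_{\alpha\ell}(q_{\beta\ell})\ge\frac{\Gamma^2}{3b^2}.$$

*Proof.* By (1) and (2), the left side equals
$$G(q_{\beta\ell})-G(q_{\alpha\ell})-\mathrm{KL}[q_{\beta\ell}\,\|\,q_{\alpha\ell}].$$
The last divergence is at most $b^2(\beta-\alpha)^2/2$, because $\beta\mapsto\log\mathbb Ee^{\beta T\ell}$ has second derivative at most $b^2$. In particular $\Gamma\le\mathrm{KL}[q_\ell\|P_I]\le b^2/2$. Divide $[0,1]$ into $n=\lceil b^2/\Gamma\rceil\le3b^2/(2\Gamma)$ equal intervals. The corresponding differences sum to at least $\Gamma-b^2/(2n)\ge\Gamma/2$, so one of them is at least $\Gamma/(2n)$. ∎

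## 3 Approximate case

### 3.1 The exact common part is too fragile

Theorem 1 points to the functions of $u$ that are also functions of $f$, the common part in the sense of Gács and Körner (1973). This object does not survive perturbation. Suppose that $u=h_0(f)$, except that on an independent event of probability $\delta$ it is replaced by a symbol meaning "missing". The common part is trivial for every $\delta>0$, although $h_0$ is plainly the right deterministic substitute.

There is a second difficulty. Posteriors can concentrate on sets of exponentially small prior probability. A substitute that is accurate on average under the prior may therefore be useless after the data arrive. Accuracy has to be measured under $Q$.

### 3.2 The distance between two augmentations

For a measurable map $h$ on $\Omega_X$, write $\Pi_h=\mathbb E[\,\cdot\mid h(f)]$. For $q=rP_I$ define
$$\Delta(q,h)=\big\|\sqrt r-\sqrt{\Pi_hr}\big\|^2+\sup_{|g|\le1}\mathbb E_Q\big[(Tg-\Pi_hg)^2\big],$$
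where $g$ ranges over measurable functions of $f$. The first term is the squared Hellinger distance from $Q$ to the sparse approximation built on $h$ that gives $h(f)$ the same law. The second compares the predictions made from $u$ and from $h(f)$ where $Q$ has its mass.

The gap at one $q$ cannot control this distance, since $G(P_I)=0$ for every augmentation. We therefore also consider the updates
$$q^g\propto e^{Tg}q,\qquad|g|\le1.$$
These describe the arrival of one more bounded likelihood factor: $(q_\ell)^g=q_{\ell+g}$. Define the Hellinger gap and the *local gap* by
$$H(q)=\|\sqrt r-\sqrt{\bar r}\|^2,\qquad\gamma(q)=\sup_{|g|\le1}H(q^g).$$
The standard inequalities $(\sqrt x-1)^2\le x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ (see Birgé and Massart, 1998) give
$$\gamma(q)\le\sup_{|g|\le1}G(q^g)\le(4+b)\gamma(q).\tag{3}$$
The first inequality always holds. The second holds when $\log r$ has oscillation at most $b$.

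We shall use the following comparison. If $s\ge0$ is square integrable and $\mathcal F$ is a $\sigma$-algebra, then
$$\|s-\mathbb E[s|\mathcal F]\|^2\le\|s-\mathbb E[s^2|\mathcal F]^{1/2}\|^2\le2\|s-\mathbb E[s|\mathcal F]\|^2.\tag{4}$$
Indeed, with $x=\mathbb E[s|\mathcal F]\le y=\mathbb E[s^2|\mathcal F]^{1/2}$, the two conditional mean squares are $(y+x)(y-x)$ and $2y(y-x)$.

### 3.3 The stability theorem for deterministic augmentation

**Theorem 3.** *There is a universal constant $C$ with the following property. For every augmentation there are measurable maps $h:\Omega_X\to\{0,1\}^{\mathbb N}$ and $k:\Omega_I\to\{0,1\}^{\mathbb N}$ such that, for every $q\ll P_I$,*
$$\Delta(q,h)+Q\big(h(f)\ne k(u)\big)\le C\gamma(q).\tag{5}$$
*Conversely, for every measurable map $h_1$ on $\Omega_X$ and every $q\ll P_I$,*
$$\gamma(q)\le19\,\Delta(q,h_1).\tag{6}$$

If $u=h_1(f)$ then $\Delta(q,h_1)=0$, so (6) gives $r=\bar r$ and $G(q)=0$. This recovers the theorem of Matthews et al.

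In the other direction, suppose that the two objectives differ by at most $\delta$ at the augmented optimum for each log likelihood $\ell+g$ with $|g|\le1$. By (3) and (5), $\Delta(q_\ell,h)\le C\delta$, however informative $\ell$ is. Moreover $h(f)$ can be read from $u$ with error probability at most $C\delta$. Inequality (6) shows that the linear rate in (5) is optimal. It also shows that choosing the deterministic augmentation after seeing the data gains at most a constant factor.

Taking $q=P_I$ and $\delta=0$ gives an exact classification. The objectives agree at the augmented optimum for all bounded $\ell$ if and only if there is a common statistic $h(f)=k(u)$ given which $f$ and $u$ are independent. The "if" direction follows from Theorem 1, since then $T=\Pi_h$ on functions of $f$.

*Proof of (6).* Put $s=\sqrt r$ and $s_1=\sqrt{\Pi_{h_1}r}$. For $|g|\le1$,
$$\big|se^{Tg/2}-s_1e^{\Pi_{h_1}g/2}\big|\le e^{1/2}\big(|s-s_1|+\tfrac12s|Tg-\Pi_{h_1}g|\big).$$
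Thus $se^{Tg/2}$ is within squared distance $\frac54e\,\Delta(q,h_1)$ of a function of $f$. The normalizer of $q^g$ is at least $e^{-1}$, so (4) gives $H(q^g)\le\frac52e^2\Delta(q,h_1)\le 19\Delta(q,h_1)$. ∎

## 4 Stable sets

This section proves (5). The letter $C$ denotes a universal constant that may change from line to line.

### 4.1 Resampling the process

Let $f'$ be a conditionally independent copy of $f$ given $u$. For a function $g$ on $\Omega_X$ we abbreviate $g(f)$ to $g$ and $g(f')$ to $g'$. The operator $Sg=\mathbb E[Tg\mid f]$ on $L^2(\mu)$ satisfies
$$\langle g,Sw\rangle=\mathbb E[gw']=\mathbb E[Tg\,Tw].$$
It preserves positivity and constants, and it is self-adjoint with $0\le S\le I$. Define
$$\mathcal E(g)=\langle g,(I-S)g\rangle=\tfrac12\mathbb E(g-g')^2=\|g-Tg\|^2,$$
$$\mathcal N(g)=\langle g,(S-S^2)g\rangle=\|Tg-Sg\|^2.$$
The spectral theorem gives $\mathcal E(g)\le\|g\|^2$ and
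$$\mathcal E(Sg)\le\mathcal N(g).\tag{7}$$
Averaging $\mathcal N(\sum_j\pm g_j)$ over independent signs shows, for finite and hence for countable families, that
$$\sum_j|g_j|\le v\quad\Longrightarrow\quad\sum_j\mathcal N(g_j)\le\sup_{|g|\le v}\mathcal N(g).\tag{8}$$

For measurable sets put $W(A,B)=P(f\in A,f'\in B)$, which is symmetric, and $\partial A=W(A,A^c)$. We need a local form of Cheeger's argument. For $0\le\psi\in L^2(\mu)$ and $B_t=\{\psi^2>t\}$,
$$\int_0^\infty W(A\cap B_t,B_t^c)\,dt=\mathbb E\big[1_A(\psi^2-\psi'^2)_+\big]\le2\|\psi1_A\|\,\mathcal E(\psi)^{1/2}.\tag{9}$$
This follows from $(\psi^2-\psi'^2)_+\le2\psi(\psi-\psi')_+$ and the Cauchy–Schwarz inequality.

Fix $\lambda=1/64$. Call a set $A$ *stable* if
$$\partial A\le\partial B+\lambda\mu(A\triangle B)\quad\text{for every measurable }B.$$
The empty set is stable, and so is the complement of a stable set. Since $L^1(\mu)$ is separable, there is a sequence $A_1,A_2,\dots$ of stable sets that is dense among all stable sets for the distance $\mu(A\triangle B)$. We define
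$$h(f)=\big(1_{A_n}(f)\big)_n,\qquad k(u)=\big(1\{T1_{A_n}>\tfrac12\}\big)_n,\qquad\Pi=\Pi_h.$$
These depend only on $P$. Every stable set belongs to $\sigma(h)$ up to a null set.

### 4.2 There are enough stable sets

**Lemma 4.** *For every $v\in L^2(\mu)$, $\ \|v-\Pi v\|^2\le2\lambda^{-2}\mathcal E(v)$.*

*Proof.* By continuity we may assume $|v|\le b$. Put $\mathrm{TV}(\phi)=\frac12\mathbb E|\phi-\phi'|$ and
$$\Phi(\phi)=\mathrm{TV}(\phi)+\lambda\mathbb E|\phi-v|.$$
This functional is convex and continuous on $L^2(\mu)$, and truncation at $\pm b$ does not increase it. By weak compactness it has a minimizer $\phi$ with $|\phi|\le b$.

We first show that each set $\{\phi>t\}$ is stable. Let $\phi_\delta=(\phi-t)_+\wedge\delta$. Both $\phi_\delta$ and $\phi-\phi_\delta$ are nondecreasing functions of $\phi$, so their total variations sum to $\mathrm{TV}(\phi)$. Comparing $\phi$ with $\phi-\phi_\delta+\delta1_B$ gives
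$$\mathrm{TV}(\phi_\delta)\le\delta\,\partial B+\lambda\mathbb E|\phi_\delta-\delta1_B|.$$
Dividing by $\delta$ and letting $\delta\downarrow0$ proves stability. Hence $\phi=\Pi\phi$.

Now put $w=v-\phi$ and $\xi=\phi+\tau w|w|$, where $\tau=1/(4b)$. We can write $w|w|-w'|w'|=\theta(w-w')$ with $0\le\theta\le|w|+|w'|$. Then $\tau\theta\le1$, and
$$\xi-\xi'=(1-\tau\theta)(\phi-\phi')+\tau\theta(v-v'),\qquad|v-\xi|=|w|-\tau w^2.$$
The inequality $\Phi(\xi)\ge\Phi(\phi)$ therefore implies
$$\lambda\|w\|^2\le\tfrac12\mathbb E\big[(|w|+|w'|)|v-v'|\big]\le\|w\|\sqrt{2\mathcal E(v)}.$$
Finally, $\|v-\Pi v\|\le\|w\|$. ∎

### 4.3 There are not too many stable sets

The harder task is to show that the infinitely many cuts $A_n$, taken together, seldom separate $f$ from $f'$. Call the members of the partition generated by $A_1,\dots,A_n$ the *cells of level $n$*. The next two lemmas hold with constants independent of $n$.

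**Lemma 5.** *Let $K$ be a cell, and let $0\le\psi\in L^2(\mu)$ vanish wherever $S1_K<2\lambda$. Then*
$$\|\psi1_{K^c}\|\le4\lambda^{-1}\mathcal E(\psi)^{1/2}.$$

*Proof.* Cut functions are submodular: $\partial(A\cap B)+\partial(A\cup B)\le\partial A+\partial B$. For stable $A$, comparison with $A\cup B$ thus gives
$$\partial(B\cap A)\le\partial B+\lambda\mu(B\setminus A).$$
Apply this in turn to the stable sets whose intersection is $K$. The pieces removed are disjoint, so $\partial(B\cap K)\le\partial B+\lambda\mu(B\setminus K)$. Cancelling $W(B\cap K,B^c)$ from both sides leaves
$$W(B\setminus K,B\cap K)\le W(B\setminus K,B^c)+\lambda\mu(B\setminus K).$$
On $B=\{\psi^2>t\}$ we have $S1_K\ge2\lambda$. Hence
$$2\lambda\mu(B\setminus K)\le W(B\setminus K,K)\le2W(B\setminus K,B^c)+\lambda\mu(B\setminus K).$$
Integrating over $t>0$ and using (9) gives $\lambda\|\psi1_{K^c}\|^2\le4\|\psi1_{K^c}\|\mathcal E(\psi)^{1/2}$. ∎

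Define $c>0$ by $(1+4/\lambda)\sqrt c=\lambda/8$.

**Lemma 6.** *Suppose that $W(V,V)>\mu(V)/2$, and that $\mathcal N(1_Y)\le c\mu(Y)$ for all measurable $Y\subseteq V$. Then for every $n$ there is a set $Y\subseteq V$ of positive measure, contained in one cell of level $n$, with $W(Y,Y)\ge\mu(Y)/8$.*

*Proof.* Put $V_0=V$ and $V_{j+1}=V_j\cap\{S1_{V_j}\ge\frac14\}$. Then
$$W(V_j,V_j)-W(V_{j+1},V_{j+1})\le2W(V_j\setminus V_{j+1},V_j)\le\tfrac12\mu(V_j\setminus V_{j+1}).$$
So $W(V_j,V_j)-\mu(V_j)/2$ is positive and nondecreasing. It follows that $U=\bigcap_jV_j$ has positive measure, and $S1_U\ge\frac14$ on $U$.

We find $Y$ inside $U$ by induction on $n$, starting from $Y=U$. Given $Y$ at level $n$, split it by $A_{n+1}$ into $Y_0$ and $Y_1$. Since
$$W(Y,Y)=\|T1_Y\|^2\le2W(Y_0,Y_0)+2W(Y_1,Y_1),$$
one part, say $Y_0$, has positive measure and satisfies $W(Y_0,Y_0)\ge\mu(Y_0)/16=4\lambda\mu(Y_0)$. We must recover the factor of two just lost.

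Let $K$ be the cell of level $n+1$ containing $Y_0$, and put
$$\psi=(S1_{Y_0}-2\lambda)_+,\qquad\chi=\psi1_K,\qquad a=\|\chi1_U\|.$$
By Cauchy–Schwarz,
$$a\ge\mu(Y_0)^{-1/2}\int_{Y_0}\psi\,d\mu\ge2\lambda\mu(Y_0)^{1/2}.$$
By (7), $\mathcal E(\psi)\le c\mu(Y_0)$. Lemma 5 applies because $S1_K\ge S1_{Y_0}$, and gives
$$\mathcal E(\chi)^{1/2}\le\mathcal E(\psi)^{1/2}+\|\psi1_{K^c}\|\le(1+4/\lambda)\sqrt{c\mu(Y_0)}\le a/16.$$
Consider the sets $U_t=U\cap\{\chi^2>t\}\subseteq K$. They satisfy $\int_0^\infty\mu(U_t)\,dt=a^2$ and
$$W(U_t,U_t)\ge\tfrac14\mu(U_t)-W(U_t,\{\chi^2\le t\}).$$
By (9), $\int_0^\infty W(U_t,U_t)\,dt\ge a^2/4-a^2/8=a^2/8$. Some $U_t$ of positive measure therefore has $W(U_t,U_t)\ge\mu(U_t)/8$, which completes the induction. ∎

Let $\Xi$ be the event $h(f)\ne h(f')$. For $0\le v\in L^2(\mu)$ put
$$\varepsilon(v)=\mathcal E(v)+\sup_{|g|\le v}\mathcal N(g).$$

**Lemma 7.** *For every such $v$, $\ \mathbb E[v^21_\Xi]\le C\varepsilon(v)$.*

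*Proof.* We first show that
$$P(\{v=1\}\cap\Xi)\le C\varepsilon(v)\qquad\text{when }0\le v\le1.\tag{10}$$
Write $\varepsilon=\varepsilon(v)$. Let $K_j$ be the cells of level $n$, and let $\Xi_n$ be the event that $f$ and $f'$ lie in different cells. Put
$$g_j=S(v1_{K_j}),\qquad m=\max_jg_j.$$
Since $(m-m')^2\le\sum_j(g_j-g_j')^2$, (7) and (8) give
$$\mathcal E(v)+\mathcal E(m)\le\mathcal E(v)+\sum_j\mathcal E(g_j)\le\varepsilon.\tag{11}$$

*Where $m$ is large.* As $g_j\le S1_{K_j}$, Lemma 5 applies to $\psi_j=(g_j-2\lambda)_+$. On $\Xi_n$ at least one of $f,f'$ lies outside $K_j$, so
$$\psi_j1_{\Xi_n}\le|\psi_j-\psi_j'|+\psi_j1_{K_j^c}+(\psi_j1_{K_j^c})'.$$
Hence $\mathbb E[\psi_j^21_{\Xi_n}]\le C\mathcal E(g_j)$. If $m\ge3\lambda$ then some $\psi_j\ge\lambda$. Summing over $j$ gives
$$P(\{m\ge3\lambda\}\cap\Xi_n)\le C\varepsilon.\tag{12}$$

*Where $m$ is small.* Choose a maximal disjoint family of sets $Y\subseteq\{v>\frac12\}$ of positive measure with $\mathcal N(1_Y)>c\mu(Y)$. The family is countable. By (8), its union $F$ satisfies $c\mu(F)\le4\varepsilon$. Put
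$$\psi=\big(\min\{4\lambda-m,\ v-\tfrac12\}\big)_+,\qquad B_t=\{\psi^2>t\},\qquad V=B_t\setminus F.$$

We claim that $W(V,V)\le\mu(V)/2$. Otherwise Lemma 6 applies, by maximality of the family. It gives a set $Y\subseteq V\cap K_j$ of positive measure with
$$\int_Yg_j\,d\mu\ge\tfrac12W(Y,Y)\ge4\lambda\mu(Y).$$
This is impossible because $m<4\lambda$ on $V$.

The claim implies $\mu(V)/2\le W(V,V^c)\le\partial B_t+\mu(B_t\cap F)$, and so
$$\mu(B_t)\le2\,\partial B_t+3\mu(B_t\cap F).$$
We have $\psi\le1$, and $\mathcal E(\psi)\le\varepsilon$ by (11). Integrating over $t$ and using (9),
$$\|\psi\|^2\le4\|\psi\|\sqrt\varepsilon+3\mu(F).$$
Thus $\|\psi\|^2\le16\varepsilon+6\mu(F)\le C\varepsilon$. On $\{v=1,\ m<3\lambda\}$ we have $\psi>\lambda$, so this set has measure at most $C\varepsilon$. Combining this with (12) and letting $\Xi_n\uparrow\Xi$ proves (10).

*General weights.* For $j\in\mathbb Z$ put $v_j=(2^{-j}v-1)_+\wedge1$, so that $v=\sum_j2^jv_j$. Each $v_j$ is a nondecreasing function of $v$, which gives $\sum_j4^j\mathcal E(v_j)\le\mathcal E(v)$. Together with (8), this yields $\sum_j4^j\varepsilon(v_j)\le\varepsilon(v)$. Since
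$$v^2\le16\sum_j4^j1\{v_j=1\},$$
the lemma follows by applying (10) to each $v_j$. ∎

### 4.4 Completing the proof of Theorem 3

Fix $q=rP_I$, and put $\gamma=\gamma(q)$, $s=\sqrt r$ and $v=\mathbb E[s\mid f]$.

*The local gap controls $\varepsilon(v)$.* Let $\tilde u$ be a conditionally independent copy of $u$ given $f$. For a square integrable function $a$ of $u$, define the seminorm $[a]$ by
$$[a]^2=\|a-\mathbb E[a|f]\|^2=\tfrac12\mathbb E\big(a(u)-a(\tilde u)\big)^2.$$
Let $|g|\le1$. The normalizer of $q^g$ is at most $e$, so (4) gives
$$[s]^2=\|s-v\|^2\le\gamma,\qquad[se^{Tg/2}]^2\le e\gamma.$$
The function $\Psi(x,y)=2x\log(y/x)$, with $\Psi(0,0)=0$, is Lipschitz on the convex cone $e^{-1/2}x\le y\le e^{1/2}x$, since its gradient is bounded there. As $sTg=\Psi(s,se^{Tg/2})$, we obtain $[sTg]^2\le C\gamma$. Also
$$\|T(vg)-sTg\|=\|\mathbb E[(v-s)g\mid u]\|\le\sqrt\gamma.\tag{13}$$
Hence $\mathcal N(vg)=[T(vg)]^2\le C\gamma$. Furthermore $\mathcal E(v)=\|v-Tv\|^2\le\|v-s\|^2\le\gamma$. Thus $\varepsilon(v)\le C\gamma$, and Lemmas 4 and 7 give
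$$\|v-\Pi v\|^2\le C\gamma,\qquad\|v1_\Xi\|^2\le C\gamma.\tag{14}$$

*Reading $h(f)$ from $u$.* Let $p$ be the largest mass of a point under the conditional law of $h(f)$ given $u$. Then $P(\Xi\mid u)\ge1-p$, and if $p>\frac12$ that point is $k(u)$. In all cases
$$P(h(f)\ne k(u)\mid u)\le2P(\Xi\mid u).$$
Multiplying by $r$ and integrating,
$$Q(h(f)\ne k(u))\le2\|s1_\Xi\|^2\le4\|s-v\|^2+4\|v1_\Xi\|^2\le C\gamma.$$

*The first term of $\Delta$.* Since $\Pi s=\Pi v$, (4) and (14) bound it by $2\|s-\Pi v\|^2\le C\gamma$.

*The second term of $\Delta$.* Let $|g|\le1$ and $w=vg$. By Lemma 4 and (7),
$$\|Tw-Sw\|^2+\|Sw-\Pi Sw\|^2\le C\mathcal N(w)\le C\gamma.$$
The function $y=\Pi(Sw-w)$ depends only on $h$, so $y=y'$ outside $\Xi$. Therefore
$$\|y\|^2=\langle y,Sw-w\rangle=\mathbb E[(y'-y)w1_\Xi]\le2\|y\|\,\|v1_\Xi\|.$$
With (14), these estimates give $\|Tw-\Pi w\|\le C\sqrt\gamma$. Finally,
$$\Pi w-s\Pi g=\Pi\big((v-\Pi v)g\big)+(\Pi v-s)\Pi g$$
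has norm at most $C\sqrt\gamma$. Combining these two bounds with (13) yields
$$\mathbb E_Q(Tg-\Pi g)^2=\|s(Tg-\Pi g)\|^2\le C\gamma.$$
This proves (5). ∎

## 5 Examples

### 5.1 Missing and noisy interdomain variables

Return to the missing variables of Section 3.1, with $\delta\le\frac12$. For every admissible $\ell$, Jensen's inequality gives
$$q_\ell(\text{missing})=\frac{\delta e^{\mathbb E\ell}}{(1-\delta)\mathbb Ee^{\Pi_{h_0}\ell}+\delta e^{\mathbb E\ell}}\le\delta.$$
The second term of $\Delta(q_\ell,h_0)$ is thus at most $4\delta$. The function $\sqrt r$ agrees with $(e^{\Pi_{h_0}\ell}/Z)^{1/2}$ outside the missing event, and their squared distance is at most $\delta+\delta/(1-\delta)$. By (4), $\Delta(q_\ell,h_0)\le10\delta$. So the local gap can be uniformly small over all admissible likelihoods even when the common part is trivial.

Additive noise behaves differently. Let $f$ be a Gaussian process with continuous paths on $[0,1]^d$, and let $u$ be a finite vector jointly Gaussian with it. In canonical coordinates,
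$$u_i=\rho_i\xi_i+\sqrt{1-\rho_i^2}\,\zeta_i,\qquad0\le\rho_i\le1.$$
Here the $\xi_i$ and $\zeta_i$ are independent standard normal variables, the $\xi_i$ are functions of $f$, and $\zeta$ is independent of $f$. The variable $\xi_i$ is omitted when $\rho_i=0$. Call coordinate $i$ *noisy* if $0<\rho_i<1$.

Adding diagonal jitter to the covariance of inducing points or interdomain features makes every $\rho_i<1$. The law of $u$ given $f$ is then equivalent to Lebesgue measure, so the common part is trivial. By Theorem 1, $q_\ell$ fails to minimize the process divergence unless it equals the prior $P_I$.

The gap does not vanish uniformly with the jitter either. Take a noisy coordinate with correlation $\rho$, and put $\omega=(1-\rho^2)^{-1/2}$ and $g=\sin(\omega\xi_i)$. Then $Tg=e^{-1/2}\sin(\omega\rho^2\xi_i+\rho\zeta_i)$. Averaging its conditional variance given $f$, we find
$$\mathcal N(g)=\frac{1-e^{-\rho^2}}{2e}\Big(1+e^{-\rho^2}\mathbb E\cos(2\omega\rho^2\xi_i)\Big)\ge\frac{1-e^{-\rho^2}}{2e}.$$
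For every $h_1$ we have $\mathcal N(g)\le\|Tg-\Pi_{h_1}g\|^2\le\Delta(P_I,h_1)$. As the jitter tends to zero, $\rho\to1$, so the augmentation stays a fixed distance from every deterministic one. By (3) and (5), the largest gap $G(q_\ell)$ over $|\ell|\le1$ also stays bounded away from zero.

### 5.2 Log Gaussian Cox processes

Keep the jointly Gaussian setting, and observe points $y_1,\dots,y_N$ of a Poisson process with intensity $e^f$. The log likelihood
$$\ell(f)=\sum_jf(y_j)-\int e^{f(x)}dx$$
is admissible. Given $u$, the value $f(x)$ has a variance $\sigma^2(x)$ that does not depend on $u$. Its mean is $m_u(x)=m_0(x)+\sum_iu_ic_i(x)$, where $c_i(x)=\operatorname{Cov}(f(x),u_i)$. Hence
$$T\ell=\sum_jm_u(y_j)-\int\exp\{m_u(x)+\sigma^2(x)/2\}\,dx.$$

The continuous function $c_i$ vanishes identically exactly when $\rho_i=0$. If no coordinate is noisy, $T\ell$ is therefore a function of $f$. If coordinate $i$ is noisy, then $T\ell$ is strictly concave in $u_i$. Since $u_i$ has a density given $f$ and the other coordinates, $T\ell$ cannot be a function of $f$.

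Theorem 1 now gives the same answer for every observed point pattern. The augmented optimum minimizes the process divergence if and only if no coordinate is noisy.

## 6 Conclusion

Deterministic augmentation was known to make the augmented and process objectives agree. We have shown that, apart from noise irrelevant to the process, nothing else makes their optima agree for all likelihoods. We have also shown that this conclusion is stable: one deterministic augmentation accounts for the local gap at every variational distribution, up to universal constants.

Three limitations remain. Theorem 1 concerns unrestricted $q$, whereas practical methods often optimize over a parametric family. The bound of the distance by the KL gaps is unconditional, but the reverse bound carries the oscillation factor in (3). Finally, the constant in (5) is large, and we give no algorithm for $h$. It would be useful to identify models in which the stable sets yield inducing variables with tractable conditionals.

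## References

Agakov, F. and Barber, D. (2004). An auxiliary variational method. *ICONIP*.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4.

Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21.

Chan, T. F. and Esedoglu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. *SIAM Journal on Applied Mathematics*, 65.

Gács, P. and Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory*, 2.

Hensman, J., Matthews, A. G. de G., Filippone, M. and Ghahramani, Z. (2015). MCMC for variationally sparse Gaussian processes. *NIPS*.

Kitaev, A. (2024). Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434.

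Kullback, S. and Leibler, R. A. (1951). On information and sufficiency. *Annals of Mathematical Statistics*, 22.

Kun, G. (2016). On sofic approximations of Property (T) groups. arXiv:1606.04471.

LIN-MIP\* = RE. Preprint, arXiv:2612.47621.

Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press.

Matthews, A. G. de G., Hensman, J., Turner, R. E. and Ghahramani, Z. (2016). On sparse variational methods and the Kullback–Leibler divergence between stochastic processes. *AISTATS*. arXiv:1504.07027.

Maz'ya, V. (1985). *Sobolev Spaces*. Springer.

Quantum soundness of low-degree testing. Preprint, arXiv:2612.50159.

Titsias, M. K. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.

Wild, V. and Wynne, G. (2022). Variational Gaussian processes: a functional analysis view. *AISTATS*.

Xun, H. (2026). Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419.
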